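\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\linint}{\operatorname{LININT}}
\newcommand{\sqint}{\operatorname{SQINT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}

\title{Online learning of smooth functions:\\ one learner for every loss and every input sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online learning from exact labels of a function $f$ satisfying $\|Df\|_q\le 1$, where $D$ is any linear operator and $1<q<\infty$. This includes Sobolev classes of every order on every domain. For each such class we construct one explicit learner that is optimal up to a constant factor for all losses and all input sequences at once. Whatever errors it makes on a sequence, an adversary can force errors at least $1/(20q^*)$ times as large \emph{in every round} of that sequence, even against a learner that knows the sequence in advance. Here $q^*=\max\{q,q/(q-1)\}$. The order $q^*$ is best possible, and no constant factor is possible for $q=1$ or $q=\infty$, even on $\R$.

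As a consequence, the minimax loss under any restriction on the inputs and any weighting of the errors is given, up to a constant factor, by a formula that involves no game. We also show that linear interpolation has the same optimality property on $\R$, while for $q>2$ minimum-norm interpolation can have infinite loss on a class with finite minimax loss. Finally, we solve a problem of Geneson, Singh and Wang by determining exactly when functions on $\R^d$ with gradient bounded in $L^q$ can be learned with finite loss in each of their three scenarios.
\end{abstract}

\noindent{\bf Keywords}: online learning; smooth functions; instance optimality; square functions; worst-case error bounds

\section{Introduction}

In the model of online learning of smooth functions \cite{KL,Long,GZ,Xie}, a deterministic learner $A$ is told a class $\cF$ of real-valued functions on a set $X$, and a target $f\in\cF$ is hidden. In round $t=0,\dots,m$ the learner sees $x_t\in X$, predicts $\hat y_t$, and is then shown $f(x_t)$. For $x=(x_0,\dots,x_m)$, we write $e(A,f,x)$ for the vector of errors $e_t=|\hat y_t-f(x_t)|$. The usual object of study is
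\[
\opt_p(\cF)=\inf_A\ \sup_{f\in\cF,\ x}\ \sum_{t\ge1}e_t^p .
\]

The classical example is the class $\cF_q$ of absolutely continuous functions on $[0,1]$ with $\|f'\|_q\le1$. Kimber and Long \cite{KL} used the linear interpolation algorithm $\linint$ to get $\opt_p(\cF_q)=1$ for $p,q\ge2$. After further work of Long \cite{Long} and of Geneson and Zhou \cite{GZ}, Xie \cite{Xie} completed the proof that $\opt_p(\cF_q)$ is finite exactly when $p,q>1$. For general classes, Attias et al.\ \cite{AHKKV} characterized the minimax loss up to a constant factor by a supremum over game trees. Doron-Arad, Mehalel and Mossel \cite{DMM} bounded this supremum by an entropy integral, which is not tight in general.

Geneson, Singh and Wang \cite{GSW} studied the analogous class $\cG_q$ on $\R$. There the loss is infinite, so they introduced three variants based on $\delta_t=\min_{i<t}|x_t-x_i|$. Scenario~1 allows only sequences with all $\delta_t\le1$. Scenario~2 counts only the rounds with $\delta_t\le1$. Scenario~3 multiplies $e_t^p$ by $g(\delta_t)$ for a nonincreasing function $g$. The three optima are written $\opt'_p$, $\opt^*_p$ and $\opt^g_p$. They computed these in several cases and asked for a description of the optimal learners and adversaries. They also asked whether interpolation is ever suboptimal, what happens when the radius depends on the data, and when the class
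\[
\tG_{q,d}=\Bigl\{f:\R^d\to\R\ :\ \int_{\R^d}\|\nabla f\|_q^q\le1\Bigr\}
\]
can be learned with finite loss.

\medskip
\noindent\textbf{Learning without choosing a scenario.}
Each bound above concerns a particular loss and the worst sequence allowed by a particular rule. But there is no canonical notion of locality, and in most settings the worst sequence says little about the others. We therefore ask for a learner that is optimal whichever loss, rule and sequence are chosen.

Call a vector $a$ \emph{forcible} on $x$ if every learner, including one designed for $x$, can be made to err by at least $a_t$ in every round $t$ of $x$. Call $A$ \emph{$C$-competitive} if its error vector divided by $C$ is always forcible. In a Hilbert space, minimum-norm interpolation is $1$-competitive: its successive corrections are orthogonal, so an adversary can change their signs freely. Such orthogonality underlies the classical bounds for $q=2$ \cite{FM,KL}. It is not available for other $q$.

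\medskip
\noindent{\bf Results.}
An \emph{$L^q$-class} is a class $\{f:\|Df\|_q\le1\}$, where $D$ is any linear map from a space of functions into an $L^q$ space. Our main result is Theorem~\ref{thm:main}:
\begin{center}
\emph{for $1<q<\infty$, every $L^q$-class has an explicit $20q^*$-competitive learner,}
\end{center}
where $q^*=\max\{q,q/(q-1)\}$. The constant does not depend on the domain, the dimension, the order of smoothness or the number of rounds. The learner solves two convex minimization problems per round. We construct the adversary in Section~\ref{sec:force} and the learner in Section~\ref{sec:learner}. Together they give a formula for the optimum in every scenario, up to a constant factor (Corollary~\ref{cor:formula}). A nonconstructive version holds for all UMD norms (Theorem~\ref{thm:umd}).

In Section~\ref{sec:lower} we show that the order $q^*$ cannot be improved (Theorem~\ref{thm:sharp}) and that $\cG_1$ and $\cG_\infty$ have no competitive learner (Theorem~\ref{thm:endpoints}). Section~\ref{sec:interp} concerns interpolation. The algorithm $\linint$ is competitive for $\cG_q$ for all $1<q<\infty$ (Theorem~\ref{thm:linint}). On the other hand, for each $q>2$ there is an $L^q$-class with $\opt_2\le8$ on which minimum-norm interpolation has infinite loss (Theorem~\ref{thm:minnorm}).

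In Section~\ref{sec:multi} we apply the formula to $\tG_{q,d}$ (Theorem~\ref{thm:multi}). The loss in Scenarios~1 and~2 is finite exactly when $p\ge q>d$, and we find $\opt_p^g$ up to a constant factor for every $g$. For $d=1$ this includes the range $1<q<2$, $p\ge q$, which was left open in \cite{GSW}. Section~\ref{sec:conc} lists open problems.

\medskip
\noindent\textbf{Related work.}
The closest earlier work is that of Foster, Rakhlin and Sridharan \cite{FRS17,FRS18}, who brought Burkholder's special functions and UMD spaces into online learning. For arbitrary labels, they bound the regret on each sequence by its empirical Rademacher complexity, up to logarithmic terms. We take from them, and from Burkholder \cite{Burk}, the idea of turning a martingale inequality into a potential, as well as the use of a minimax argument for UMD norms. Their benchmark is much too large when labels are exact. For instance, the Rademacher complexity of $\{f\in\cF_2:f(0)=0\}$ on $m$ equally spaced inputs has order $\sqrt m$, while the optimal absolute loss is $O(\sqrt{\log m})$ \cite{Long}. The benchmark here, the matching adversary and the round-by-round guarantee are different.

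Accumulating squares coordinate by coordinate, as our learner does, is familiar from AdaGrad \cite{DHS}. Learners that know the inputs in advance go back to \cite{BKM}, and Raman, Xie and Zhou \cite{RXZ} showed that this knowledge helps for functions of bounded variation. For a single prediction, minimum-norm interpolation is known to be nearly optimal in every norm; see \cite{BBDP}.

\section{Forcible errors}\label{sec:force}

\begin{defn}
A vector $a\in[0,\infty)^{m+1}$ is \emph{forcible} on $x=(x_0,\dots,x_m)$ for $\cF$ if for every learner $B$ there is $f\in\cF$ with $e_t(B,f,x)\ge a_t$ for all $0\le t\le m$. A learner $A$ is \emph{$C$-competitive} for $\cF$ if $e(A,f,x)/C$ is forcible on $x$ for every $f\in\cF$ and every $x$. It is \emph{competitive} if this holds for some finite $C$.
\end{defn}

Note that $B$ may depend on both $x$ and $a$. The definition says exactly that $A$ is optimal for all monotone losses, in the following sense.

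\begin{obs}
$A$ is $C$-competitive if and only if
\[
\sup_{f\in\cF}\Lambda\bigl(e(A,f,x)/C\bigr)\le\sup_{f\in\cF}\Lambda\bigl(e(B,f,x)\bigr)
\]
for every $x$, every learner $B$, and every function $\Lambda$ that is nondecreasing in each coordinate.
\end{obs}

\begin{proof}
The forward implication is immediate. For the converse, let $\Lambda$ be the indicator of the set of vectors that dominate a given vector $e(A,f,x)/C$.
\end{proof}

Let $Y$ be a linear space of real functions on $X$, let $1<q<\infty$, and let $D:Y\to L^q(\mu)$ be linear, where $\mu$ is any measure. We call
\[
\cF=\{f\in Y:\|Df\|_q\le1\}
\]
an \emph{$L^q$-class}. We do not assume that $D$ is injective, that its range is closed, or that point evaluations are continuous. Taking $Df$ to be the list of partial derivatives of order $k$ gives Sobolev classes. Taking $Df(x,x')=f(x)-f(x')$, with a measure on pairs, gives fractional Sobolev classes and the $q$-energy of a weighted graph.

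\begin{defn}
A \emph{triangular system} on $x$ is a list $u_0,\dots,u_m\in Y$ with $u_t(x_i)=0$ whenever $i<t$. For $a\in[0,\infty)^{m+1}$, let
\[
N_x(a)=\inf\Bigl\|\Bigl(\sum_{t=0}^m(Du_t)^2\Bigr)^{1/2}\Bigr\|_q ,
\]
where the infimum is over triangular systems on $x$ with $|u_t(x_t)|=a_t$ for all $t$. If there is no such system, then $N_x(a)=\infty$.
\end{defn}

Clearly $N_x(ca)=cN_x(a)$ for $c>0$. Put $\kappa_q=\sqrt{\max\{1,q-1\}}$. We use Khintchine's inequality in the form $\E|\sum_t\varepsilon_tc_t|^q\le\kappa_q^q(\sum_tc_t^2)^{q/2}$, where the $\varepsilon_t$ are independent uniform signs.

\begin{thm}\label{thm:adv}
If $N_x(a)<1/(2\kappa_q)$, then $a$ is forcible on $x$.
\end{thm}

\begin{proof}
Choose a triangular system that witnesses the hypothesis. For $z\in L^q$ and $0\le t\le m+1$, define
\[
P_t(z)=\E\Bigl\|z+2\sum_{i=t}^m\varepsilon_iDu_i\Bigr\|_q^q .
\]
Integrating Khintchine's inequality gives $P_0(0)\le1$. By convexity,
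\begin{equation}\label{eq:P}
P_t(z)=\tfrac12P_{t+1}(z+2Du_t)+\tfrac12P_{t+1}(z-2Du_t)\ge P_{t+1}(z).
\end{equation}

Fix a learner. The adversary starts with $h_0=0$ and maintains $h_t\in Y$ with $P_t(Dh_t)\le1$. If $|\hat y_t-h_t(x_t)|\ge a_t$, it sets $h_{t+1}=h_t$. Otherwise both of the values $h_t(x_t)\pm2u_t(x_t)$ are at distance at least $a_t$ from $\hat y_t$, and it sets $h_{t+1}=h_t\pm2u_t$ with the sign that makes $P_{t+1}(Dh_{t+1})$ smaller. In both cases \eqref{eq:P} gives $P_{t+1}(Dh_{t+1})\le1$. The adversary reveals the label $h_{t+1}(x_t)$, and the error is at least $a_t$.

Since the system is triangular, $f=h_{m+1}$ agrees with all revealed labels. Also $\|Df\|_q^q=P_{m+1}(Df)\le1$, so $f\in\cF$.
\end{proof}

\section{A competitive learner}\label{sec:learner}

By Theorem~\ref{thm:adv}, we need a learner whose error vector $e$ always has $N_x(e)$ bounded. The corrections that an interpolating learner makes to its hypothesis form a triangular system, so it is enough to control the pointwise sum of their squares. Our learner records this sum in a function $s$, and it minimizes an energy that depends on $s$.

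\subsection{The potential}

For $z\in\R$ and $s\ge0$, define
\[
\phi(z,s)=
\begin{cases}
(z^2+s/64)^{q/2}-17(s/64)^{q/2}, & q\ge2,\\
K(z^2+s/M)^{q/2}-(z^2+s)^{q/2}, & 1<q<2,
\end{cases}
\]
where $K=5/(q-1)$ and $M=(2K)^{2/q}$. Let
\[
R_s(z',z)=\phi(z',s)-\phi(z,s)-\phi_z(z,s)(z'-z)
\]
be the first-order Taylor remainder in the first variable.

\begin{lem}\label{lem:three}
For each $s\ge0$, the function $\phi(\cdot,s)$ is convex and continuously differentiable. For all $z,z',z''\in\R$,
\begin{equation}\label{eq:three}
\phi(z'',s)-\phi\bigl(z'',s+(z'-z)^2\bigr)\le R_s(z',z)+R_s(z'',z').
\end{equation}
\end{lem}

\begin{proof}
For $\sigma\ge0$, the function $y\mapsto(y^2+\sigma)^{q/2}$ has a locally absolutely continuous derivative. Where $y^2+\sigma>0$, its second derivative is $q(y^2+\sigma)^{q/2-2}((q-1)y^2+\sigma)$, which lies between $q(y^2+\sigma)^{q/2-1}$ and $q(q-1)(y^2+\sigma)^{q/2-1}$. Hence
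\begin{equation}\label{eq:second}
\phi_{zz}(y,s)\ge
\begin{cases}
q(y^2+s/64)^{q/2-1},&q\ge2,\\
4(y^2+s)^{q/2-1},&q<2,
\end{cases}
\end{equation}
where the second case uses $M\ge1$ and $Kq(q-1)-q\ge4$. This proves convexity, and it proves \eqref{eq:three} when $z'=z$. So let $u=z'-z\ne0$. We use the formula
\[
R_s(z',z)=u^2\int_0^1(1-\theta)\,\phi_{zz}(z+\theta u,s)\,d\theta .
\]

\emph{Case 1: $q\ge2$.} Put $\sigma=s/64$ and $\tau=u^2/64$. The convex function $r\mapsto r^{q/2}$ increases at least as much on $[z''^2+\sigma,z''^2+\sigma+\tau]$ as on $[\sigma,\sigma+\tau]$. So the left side of \eqref{eq:three} is at most
\[
16\bigl((\sigma+\tau)^{q/2}-\sigma^{q/2}\bigr)\le8q\tau(\sigma+\tau)^{q/2-1}=\frac q8u^2(\sigma+\tau)^{q/2-1}.
\]
The values of $\theta$ with $|z+\theta u|<|u|/8$ form an interval of length $1/4$. Thus $(z+\theta u)^2\ge\tau$ on a subset of $[0,1/2]$ of measure at least $1/4$. By \eqref{eq:second}, $R_s(z',z)\ge\frac q8u^2(\sigma+\tau)^{q/2-1}$. The other remainder is nonnegative.

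\emph{Case 2: $q<2$.} Put $\sigma=z''^2+s$ and $\tau=u^2+(z''-z')^2$. The first term of $\phi$ increases with $s$, so the left side of \eqref{eq:three} is at most
\[
(\sigma+\tau)^{q/2}-\sigma^{q/2}\le\tau(\sigma+\tau)^{q/2-1}.
\]
If $y$ lies between $z$ and $z'$, or between $z'$ and $z''$, then $|y|\le|z''|+|z''-z'|+|u|$, and so $y^2+s\le3(\sigma+\tau)$. By \eqref{eq:second}, the right side of \eqref{eq:three} is at least $2\cdot3^{q/2-1}\tau(\sigma+\tau)^{q/2-1}$. Finally, $2\cdot3^{q/2-1}\ge2/\sqrt3>1$.
\end{proof}

For $z\in L^q(\mu)$ and a function $s\ge0$ with $\sqrt s\in L^q(\mu)$, define
\[
\Phi_s(z)=\int\phi(z,s)\,d\mu .
\]
Let $\lambda_q=4\sqrt q$ for $q\ge2$, and $\lambda_q=10/(q-1)$ for $q<2$.

\begin{lem}\label{lem:size}
If $\Phi_s(z)\ge0$, then $\|\sqrt s\|_q\le\lambda_q\|z\|_q$.
\end{lem}

\begin{proof}
For $q\ge2$, the triangle inequality in $L^{q/2}$ gives
\[
17^{2/q}\|s/64\|_{q/2}\le\|z\|_q^2+\|s/64\|_{q/2}.
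\]
Since $17^{2/q}-1\ge(2\ln17)/q>4/q$, we get $\|s\|_{q/2}\le16q\|z\|_q^2$.

For $q<2$, the function $r\mapsto r^{q/2}$ is subadditive and $KM^{-q/2}=1/2$. Hence $\phi(z,s)\le K|z|^q-\frac12s^{q/2}$, and $\|\sqrt s\|_q\le(2K)^{1/q}\|z\|_q\le2K\|z\|_q$.
\end{proof}

For a constant $c$ depending only on $q$, we have
\[
|z|^q-17s^{q/2}\le\phi(z,s)\le c(|z|^q+s^{q/2}),\qquad|\phi_z(z,s)|\le c(z^2+s)^{(q-1)/2}.
\]
Thus $\Phi_s$ is finite, convex, continuous and coercive on the reflexive space $L^q(\mu)$, and it has a minimizer $z$ on every nonempty closed affine subspace $W$. By dominated convergence we may differentiate under the integral, which gives
\begin{equation}\label{eq:foc}
\int\phi_z(z,s)(z'-z)\,d\mu=0\qquad\text{for all }z'\in W.
\end{equation}

\subsection{The algorithm}

Let $V_t$ be the set of functions in $Y$ that agree with the labels of rounds $0,\dots,t-1$, and let $W_t$ be the closure of $D(V_t)$ in $L^q(\mu)$. The learner $\sqint$ (square-function interpolation) starts with $s_0=0$ and does the following in round $t$.
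\begin{enumerate}
\item Let $z_t$ minimize $\Phi_{s_t}$ on $W_t$.
\item Predict a number $\hat y_t$ such that $z_t$ is in the closure of $\{Dh:h\in V_t,\ h(x_t)=\hat y_t\}$.
\item After the label is revealed, let $z_t'$ minimize $\Phi_{s_t}$ on $W_{t+1}$.
\item Set $s_{t+1}=s_t+(z_t'-z_t)^2$.
\end{enumerate}
If $z_t=Dh$ for some $h\in V_t$, then step~2 can simply predict $h(x_t)$. The closures are there only to avoid assumptions on $D$. For $q=2$ the minimizers do not depend on $s_t$, and the algorithm is minimum-norm interpolation.

\begin{thm}\label{thm:learner}
The learner $\sqint$ is well defined, and for every $f\in Y$ and every $x$,
\[
N_x\bigl(e(\sqint,f,x)\bigr)\le\lambda_q\|Df\|_q .
\]
\end{thm}

\begin{proof}
\textbf{Step 1: the corrections give triangular systems.}
Let $Y_t$ be the space of $u\in Y$ that vanish at $x_0,\dots,x_{t-1}$, so that $V_t=f+Y_t$. Let $Z$ be the closure of $D(Y_{t+1})$.

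If $Y_{t+1}=Y_t$, then the only valid prediction is $\hat y_t=f(x_t)$, and we put $v=0$. Otherwise choose $v\in Y_t$ with $v(x_t)=1$. Then $Y_t=Y_{t+1}+\R v$. The sum of a closed subspace and a line is closed, so $W_t=Df+Z+\R Dv$. The closure in step~2 for the prediction $y$ is $Df+(y-f(x_t))Dv+Z$. These sets cover $W_t$, so a valid prediction exists.

In both cases $z'_t\in Df+Z$, and therefore
\[
z_t'-z_t\in(f(x_t)-\hat y_t)Dv+Z .
\]
So $z'_t-z_t$ is a limit in $L^q$ of functions $Du$ with $u\in Y_t$ and $|u(x_t)|=e_t$. This holds for each $t$, and hence $N_x(e)\le\|\sqrt{s_{m+1}}\|_q$.

\smallskip\noindent
\textbf{Step 2: $\Phi_{s_t}\ge0$ on $W_t$ for every $t$.}
This holds for $t=0$ because $\phi(z,0)\ge0$. Suppose that it holds for $t$, and let $z''\in W_{t+1}$. Since $W_{t+1}\subseteq W_t$, two applications of \eqref{eq:foc} give
\[
\int\bigl(R_{s_t}(z'_t,z_t)+R_{s_t}(z'',z'_t)\bigr)\,d\mu=\Phi_{s_t}(z'')-\Phi_{s_t}(z_t).
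\]
By Lemma~\ref{lem:three}, the left side is at least $\Phi_{s_t}(z'')-\Phi_{s_{t+1}}(z'')$. Thus $\Phi_{s_{t+1}}(z'')\ge\Phi_{s_t}(z_t)\ge0$.

\smallskip\noindent
\textbf{Step 3: conclusion.}
Since $Df\in W_{m+1}$, Step~2 and Lemma~\ref{lem:size} give $\|\sqrt{s_{m+1}}\|_q\le\lambda_q\|Df\|_q$. Now apply Step~1.
\end{proof}

\begin{thm}\label{thm:main}
For every $1<q<\infty$ and every $L^q$-class, $\sqint$ is $20q^*$-competitive.
\end{thm}

\begin{proof}
We have $2\kappa_q\lambda_q<20q^*$. If $f\in\cF$, then Theorem~\ref{thm:learner} gives $N_x(e/(20q^*))<1/(2\kappa_q)$, and Theorem~\ref{thm:adv} applies.
\end{proof}

A \emph{scenario} consists of a set $\mathcal X$ of allowed input sequences and weights $w_t(x)\ge0$, which may depend on the whole sequence. The loss of $A$ is
\[
L_p(A)=\sup_{x\in\mathcal X,\ f\in\cF}\ \sum_tw_t(x)\,e_t(A,f,x)^p .
\]
This includes Scenarios~1--3, a bound on the number of rounds, and radii that depend on time or on the inputs.

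\begin{cor}\label{cor:formula}
For an $L^q$-class, a scenario and $p>0$, let
\[
\Gamma=\sup\Bigl\{\sum_tw_t(x)\,a_t^p\ :\ x\in\mathcal X,\ N_x(a)\le1\Bigr\}.
\]
Then
\[
(2\kappa_q)^{-p}\,\Gamma\ \le\ \inf_AL_p(A)\ \le\ L_p(\sqint)\ \le\ \lambda_q^p\,\Gamma .
\]
\end{cor}

\begin{proof}
If $N_x(a)\le1$, then $ca$ is forcible for all $0<c<1/(2\kappa_q)$ by Theorem~\ref{thm:adv}. The last inequality follows from Theorem~\ref{thm:learner}.
\end{proof}

This describes both players up to a constant factor. The learner needs to know neither $p$ nor the scenario. The adversary can announce its inputs in advance, fix one triangular system, and adapt only a coefficient in $\{0,\pm2\}$ in each round.

\subsection{Other norms}

Let $E$ be a Banach space, and suppose that
\begin{equation}\label{eq:umd}
\E\Bigl\|\sum_{j=1}^n\sigma_j(M_j-M_{j-1})\Bigr\|^2\le\beta^2\,\E\|M_n\|^2
\end{equation}
for all $E$-valued martingales $M_0,\dots,M_n$ and all constants $\sigma_j\in\{0,\pm1\}$. The spaces for which some finite $\beta$ works are the UMD spaces. They include $\ell_r(L^q)$ and $L^q\oplus\ell_r$ for $1<q,r<\infty$ \cite{HNVW}.

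\begin{thm}\label{thm:umd}
Let $D:Y\to E$ be linear, where $E$ satisfies \eqref{eq:umd}. Then $\cF=\{f\in Y:\|Df\|\le1\}$ has a learner that is $C$-competitive for every $C>2\beta$.
\end{thm}

\begin{proof}
For $r\in\R^{m+1}$, let $\widetilde N_x(r)$ be the infimum of $(\E\|\sum_t\varepsilon_tDu_t\|^2)^{1/2}$ over triangular systems with $u_t(x_t)=r_t$. This is a finite seminorm on the space of vectors that vanish in the rounds with $Y_{t+1}=Y_t$. The proof of Theorem~\ref{thm:adv}, with $\|\cdot\|^2$ in place of $\|\cdot\|_q^q$, shows that $(|r_t|)_t$ is forcible if $\widetilde N_x(r)<1/2$. So it suffices to find a learner whose signed errors $r_t=f(x_t)-\hat y_t$ always satisfy $\widetilde N_x(r)\le\beta$.

A \emph{position} is a history consistent with $\cF$ together with a new input. The labels that remain possible in a position form an interval. Call the position \emph{free} if this interval is unbounded. If round $t$ is free, then there are $u\in Y_t$ with $u(x_t)=1$ and $\|Du\|$ arbitrarily small, so $\widetilde N_x(r)$ does not depend on $r_t$.

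Let $\mathcal A$ be the set of learners that predict $0$ in free positions and a point of the closure of the interval in all other positions. It is a product of compact intervals. Its members make no error when $Y_{t+1}=Y_t$. So for each pair $(f,x)$, the quantity $\widetilde N_x(r)$ is a continuous convex function on $\mathcal A$. By compactness it suffices to treat finitely many pairs. By the minimax theorem \cite{Sion}, it then suffices to find, for each finitely supported random pair $(f,x)$, a learner in $\mathcal A$ with $\E\widetilde N_x(r)\le\beta$.

Consider the filtration that reveals $x_0,f(x_0),x_1,f(x_1),\dots$ one at a time, with a special symbol after the end of $x$. Let the learner predict the conditional expectation of $f(x_t)$. Let $u_t\in Y$ be the change in the conditional expectation of $f$ when $f(x_t)$ is revealed, with $u_t=0$ after the end of $x$. Then $(u_t)$ is a triangular system on $x$ with $u_t(x_t)=r_t$. The vectors $Du_t$ are every second difference of the martingale of conditional expectations of $Df$. Applying \eqref{eq:umd} for each choice of signs gives $\E\|\sum_t\varepsilon_tDu_t\|^2\le\beta^2$, and so $\E\widetilde N_x(r)\le\beta$. Changing the predictions to $0$ in free positions leaves $\widetilde N_x(r)$ unchanged. With any allowed predictions in positions of probability zero, the learner lies in $\mathcal A$.
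\end{proof}

The case $E=\ell_r(L^q)$ covers Besov classes. The case $E=L^q\oplus\ell_r$ covers labels $f(x_t)+\xi_t$ with noise $\xi$ bounded in $\ell_r$, if we regard the round number as part of the input.

\section{Lower bounds on the competitive ratio}\label{sec:lower}

Our first lower bound uses the standard binary search adversary for thresholds. A learner that is told the inputs of a binary search can read off the labels from them.

Fix an integer $J\ge1$. A \emph{branch} $\mathcal I$ is a chain $[0,2^J]=I_0\supset I_1\supset\dots\supset I_J$ in which $I_j$ is the left or right half of $I_{j-1}$. Let $\Delta^{\mathcal I}_jf$ be the increment of $f$ across the other half of $I_{j-1}$. These $J$ discarded halves have disjoint interiors.

\begin{lem}\label{lem:search}
Let $X\supseteq\{0,1,\dots,2^J\}$, and suppose that
\begin{enumerate}
\item for each $1\le i\le2^J$, some member of $\cF$ equals $\mathbf 1_{[i,\infty)}$ on $\{0,1,\dots,2^J\}$;
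\item $\sum_{j=1}^J|\Delta_j^{\mathcal I}f|\le4$ for every $f\in\cF$ and every branch $\mathcal I$.
\end{enumerate}
If $\cF$ has a $C$-competitive learner, then $C\ge J/8$.
\end{lem}

\begin{proof}
Give the learner the inputs $0$ and $2^J$, with labels $0$ and $1$. For $j=1,\dots,J$, query the midpoint of $I_{j-1}$ and reveal a label in $\{0,1\}$ at distance at least $1/2$ from the prediction. Let $I_j$ be the half whose endpoints have different labels. By (1) the labels are consistent with $\cF$. So errors of $1/(2C)$ at all $J$ midpoints are forcible on the resulting sequence.

Now let $B$ be the learner that knows this branch and predicts, at the midpoint of $I_{j-1}$, the label of the endpoint of $I_{j-1}$ that is not in $I_j$. On a target $f$ its error there is $|\Delta_j^{\mathcal I}f|$. By (2), $J/(2C)\le4$.
\end{proof}

\begin{thm}\label{thm:sharp}
For every $1<q<\infty$ there is an $L^q$-class for which every $C$-competitive learner has $C\ge\lfloor q^*\rfloor/8$. For $q\le2$ one can take $\cG_q$.
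\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:search} with $J=\lfloor q^*\rfloor$. First let $q\le2$. The linear interpolant of each threshold lies in $\cG_q$. For $f\in\cG_q$, H\"older's inequality gives $\sum_j|\Delta^{\mathcal I}_jf|\le\int_0^{2^J}|f'|\le2^{J/q^*}\le2$.

For $q>2$, let $Y$ be the space of all functions on $\{0,\dots,2^J\}$. Let $\mu$ be the uniform probability measure on the $4^J$ pairs $(\mathcal I,\sigma)$ with $\sigma\in\{\pm1\}^J$, and put $Df(\mathcal I,\sigma)=\sum_j\sigma_j\Delta_j^{\mathcal I}f$. For a threshold, at most one term is nonzero, so $|Df|\le1$. For every $f$ we have $\sum_j|\Delta_j^{\mathcal I}f|\le\|Df\|_\infty\le4^{J/q}\|Df\|_q\le4\|Df\|_q$.
\end{proof}

\begin{cor}
Let $n\ge4$ and $r\in\{1,\infty\}$. The best ratio that can be guaranteed for all classes $\cF=\{f\in Y:\|Df\|_r\le1\}$ with $D:Y\to\R^n$ linear is $\Theta(\log n)$.
\end{cor}

\begin{proof}
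For one of the exponents $q$ with $q^*=\log_2n$, the $\ell_q$ and $\ell_r$ norms on $\R^n$ agree within a factor of $2$. So some $L^q$-class $\cF'$ satisfies $\cF\subseteq\cF'\subseteq2\cF$. If $a$ is forcible for $\cF'$, then $a/2$ is forcible for $\cF$, and Theorem~\ref{thm:main} gives the ratio $40\log_2n$. For the lower bound, use Lemma~\ref{lem:search} with $J=\lfloor\frac12\log_2n\rfloor$. Let $D$ be the list of consecutive differences if $r=1$, and the operator from the last proof if $r=\infty$.
\end{proof}

Let $\cG_\infty$ be the class of $1$-Lipschitz functions on $\R$.

\begin{thm}\label{thm:endpoints}
Neither $\cG_1$ nor $\cG_\infty$ has a competitive learner.
\end{thm}

\begin{proof}
The class $\cG_1$ satisfies Lemma~\ref{lem:search} for every $J$. Suppose that $A$ is $C$-competitive for $\cG_\infty$, and fix a positive integer $L$. Query $0$ and $1$, both with label $0$. Then query the midpoints of the dyadic subintervals of $[0,1]$ of generations $0,\dots,L^2-1$, one generation at a time.

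The adversary gives each dyadic interval $I$ an average slope $n_I/L$, starting with $n_{[0,1]}=0$. Call $I$ \emph{active} if its generation is less than $L^2$ and $|n_I|<L$. The halves of an active interval are named $I^+$ and $I^-$, and they get $n_{I^\pm}=n_I\pm1$. The two possible namings give midpoint labels that differ by $|I|/L$, so one of them makes $A$ err by at least $|I|/(2L)$. The halves of an inactive interval inherit $n_I$. The final linear interpolant is $1$-Lipschitz. Thus, with $\eta=1/(LC)$, errors of $\eta|I|/2$ at the midpoints of all active intervals are forcible.

Keep these names and the numbers $n_I$ fixed. For any target, write $\nu_I$ for its average slope on $I$, and write $\nu_{I^\pm}=\nu_I\pm\theta_I$ for active $I$. Let $B$ predict the midpoint label that corresponds to $\theta_I=\eta n_I$. Its error is $|\theta_I-\eta n_I|\,|I|/2$. So some $f\in\cG_\infty$ has $|\theta_I-\eta n_I|\ge\eta$ for all active $I$.

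Start at $[0,1]$, and move from each active interval $I$ to $I^\sigma$, where $\sigma$ is the sign of $\theta_I-\eta n_I$. In each step $\nu_I-\eta n_I^2/2$ increases by $\sigma(\theta_I-\eta n_I)-\eta/2\ge\eta/2$. The walk stops when $|n_I|=L$ or after $L^2$ steps. In both cases the final interval satisfies
\[
2\ge\nu_I-\nu_{[0,1]}\ge\eta L^2/2=L/(2C).
\]
This is false for $L>4C$.
\end{proof}

\section{Examples where interpolation is and is not competitive}\label{sec:interp}

The algorithm $\linint$ predicts with the piecewise linear interpolant of the data, extended by constants on both sides, and it predicts $0$ in round $0$. It makes no error on a repeated input, so we assume that the inputs are distinct. Let $\psi_t$ be this interpolant for the label $1$ at $x_t$ and the label $0$ at $x_0,\dots,x_{t-1}$. Define
\[
Q_x(a)=\Bigl\|\Bigl(\sum_ta_t^2\,(\psi_t')^2\Bigr)^{1/2}\Bigr\|_q .
\]
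We use Burkholder's inequality \cite{Burk}: every real martingale $M_0,\dots,M_m$ satisfies
\[
\Bigl\|\Bigl(\sum_{t\ge1}(M_t-M_{t-1})^2\Bigr)^{1/2}\Bigr\|_q\le(q^*-1)\|M_m\|_q .
\]

\begin{thm}\label{thm:linint}
For every $1<q<\infty$, $\linint$ is competitive for $\cG_q$. Moreover, $a$ is forcible on $x$ if $Q_x(a)<1/(2\kappa_q)$, and only if $Q_x(a)\le q^*-1$.
\end{thm}

\begin{proof}
The functions $a_t\psi_t$ form a triangular system, so $N_x\le Q_x$. The sufficient condition now follows from Theorem~\ref{thm:adv}.

Let $f\in\cG_q$, and let $f_t$ be the interpolant after round $t$, so that $f_t-f_{t-1}=\pm e_t\psi_t$ for $t\ge1$. Take a large interval $[-R,R]$, and let $M_t$ be obtained by averaging $f_m'$ over the pieces into which $x_0,\dots,x_t$ cut it. Then $(M_t)$ is a martingale for normalized Lebesgue measure, and $M_m=f_m'$. The function $M_t$ equals $f_t'$ on the inner pieces and differs from it by $O(1/R)$ on the two outer pieces. So $M_t\to f_t'$ in $L^q(\R)$ as $R\to\infty$. Since $\psi_0'=0$, Burkholder's inequality and Jensen's inequality give
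\[
Q_x(e)\le(q^*-1)\|f_m'\|_q\le q^*-1 .
\]
Hence $\linint$ is $C$-competitive for $C>2\kappa_q(q^*-1)$. A forcible vector is dominated by some error vector of $\linint$, which gives the necessary condition.
\end{proof}

Thus $\cG_q$ has a competitive learner exactly when $1<q<\infty$, and in that range $\linint$ is optimal up to a constant factor in every scenario. The natural extension of $\linint$ to other classes is \emph{minimum-norm interpolation}, which predicts with the consistent function $h$ that minimizes $\|Dh\|_q$. The next result shows that this does not suffice.

\begin{thm}\label{thm:minnorm}
For every $2<q<\infty$ there is an $L^q$-class $\cF$ with $\opt_2(\cF)\le8$ on which minimum-norm interpolation has infinite loss for $p=2$.
\end{thm}

\begin{proof}
Let $X=\{(k,j):k\ge1,\ 0\le j\le k^2\}$. Let $Y$ consist of the functions
\[
f(k,j)=\alpha_k/k+b_{k,j},\qquad\alpha\in\ell_q,\quad b\in\ell_2,\quad b_{k,0}=0 .
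\]
Let $\cF$ be given by $\|\alpha\|_q^q+\|b\|_2^q\le1$. This is an $L^q$-class, because independent Gaussian variables span an isometric copy of $\ell_2$ in $L^q$.

Consider the following learner. It answers repeated inputs exactly. On a new input $(k,j)$, it predicts the label of the latest new input with the same $k$, or $0$ if there is none. Each nonzero error has the form $|\alpha_k/k+b_{k,j}|$ or $|b_{k,j}-b_{k,j'}|$. Each $\alpha_k$ occurs at most once and each $b_{k,j}$ at most twice. So the loss is at most $2\sum_kk^{-2}+4\|b\|_2^2\le8$.

Now take the target with $b=0$ and a nonnegative $\alpha\notin\ell_2$ with $\|\alpha\|_q\le1$. For $k=1,2,\dots$, query $(k,1),\dots,(k,k^2)$ and then $(k,0)$. A completed group $l$ determines $\alpha_l$ and shows that all $b_{l,j}$ vanish. So after $j<k^2$ queries in group $k$, the minimum-norm interpolant uses the value $\hat\alpha_k$ that minimizes
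\[
|\hat\alpha_k|^q+(j/k^2)^{q/2}\,|\alpha_k-\hat\alpha_k|^q .
\]
This value lies in $[0,\alpha_k/2]$. The next prediction is $\hat\alpha_k/k$, so its error is at least $\alpha_k/(2k)$. Each group $k\ge2$ therefore contributes at least $\alpha_k^2/4$, and the sum diverges.
\end{proof}

\section{Multivariable functions with a global gradient bound}\label{sec:multi}

We take $\tG_{q,d}$ to be the class of continuous functions on $\R^d$ whose weak partial derivatives satisfy $\sum_i\int|\partial_if|^q\le1$. This is an $L^q$-class, and $\tG_{q,1}=\cG_q$. Our lower bounds use only compactly supported Lipschitz functions, so they do not depend on this regularity convention.

\begin{thm}\label{thm:multi}
Let $d\ge1$, $1<q<\infty$ and $p>0$. Let $g:(0,\infty)\to[0,\infty)$ be nonincreasing and not identically zero, and put $\omega_k=g(2^k)\,2^{kp(1-d/q)}$ for $k\in\mathbb Z$. If $q\le d$ or $p<q$, then $\opt^g_p(\tG_{q,d})=\infty$. If $p\ge q>d$, then
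\[
\opt^g_p(\tG_{q,d})=
\begin{cases}
\Theta\Bigl(\bigl(\sum_k\omega_k^{2/(2-q)}\bigr)^{(2-q)/2}\Bigr),&d=1\text{ and }p=q<2,\\[4pt]
\Theta\bigl(\sup_k\omega_k\bigr),&\text{otherwise,}
\end{cases}
\]
where the constants depend only on $p,q,d$, and both sides may be infinite. Each of $\opt'_p(\tG_{q,d})$ and $\opt^*_p(\tG_{q,d})$ is finite if and only if $p\ge q>d$.
\end{thm}

\begin{proof}
By Corollary~\ref{cor:formula} it suffices to estimate $\Gamma$. A repeated input has $u_t(x_t)=0$ in every triangular system, so we may assume that the inputs are distinct. Write $S=(\sum_t(Du_t)^2)^{1/2}$. Below, $c$ denotes constants that depend only on $p,q,d$, and functions $u_t$ that are not specified are zero.

\smallskip\noindent
\textbf{Step 1: the infinite cases.}
Fix $z\in(0,1]$ with $g(z)>0$. Suppose that $q\le d$. Take $|x_1-x_0|=z$ and
\[
u_1(y)=\min\bigl\{1,\ T^{-1}\ln_+(z/|y-x_1|)\bigr\}.
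\]
Then $u_1(x_0)=0$, $u_1(x_1)=1$, and
\[
\|Du_1\|_q^q\le cT^{-q}\int_{ze^{-T}}^zr^{d-1-q}\,dr\le cT^{1-q}.
\]
Letting $T\to\infty$ gives $\Gamma=\infty$.

Suppose that $p<q$. Place $x_0,\dots,x_n$ in order on a line with spacing $z$, and let $u_t(y)=n^{-1/q}(z/2-|y-x_t|)_+$ for $t\ge1$. These cones do not overlap, so $\|S\|_q$ does not depend on $n$. But $\sum_tg(z)|u_t(x_t)|^p$ is a positive multiple of $n^{1-p/q}$, and again $\Gamma=\infty$. Both constructions have all $\delta_t\le1$, so they also apply to Scenarios~1 and~2.

From now on, $p\ge q>d$. Note that $q<2$ then implies $d=1$.

\smallskip\noindent
\textbf{Step 2: lower bounds.}
Take $|x_1-x_0|=2^k$ and $u_1(y)=2^{-kd/q}(2^k-|y-x_1|)_+$. The norm $\|Du_1\|_q$ does not depend on $k$, so $\Gamma\ge\omega_k/c$.

Now let $d=1$ and $p=q<2$. Fix integers $k_0\le k_1$ and numbers $b_{k_0},\dots,b_{k_1}\ge0$ with $\sum_kb_k^2=1$, and put $R=2^{k_1+1}$. Query $0$ and $R$, and then the odd multiples of $2^k$ in $[0,R]$ for $k=k_1,k_1-1,\dots,k_0$. Level $k$ has $R/2^{k+1}$ inputs, each with $\delta_t=2^k$. Give each of them the function $u_t(y)=b_kR^{-1/q}(2^k-|y-x_t|)_+$. This system is triangular, and $S=R^{-1/q}\mathbf 1_{[0,R]}$ almost everywhere, so $\|S\|_q=1$. Hence $\Gamma\ge\frac12\sum_k\omega_kb_k^q$. Optimizing over $b$, $k_0$ and $k_1$ gives $\Gamma\ge\frac12\|\omega\|_{2/(2-q)}$.

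\smallskip\noindent
\textbf{Step 3: the upper bound for $q\ge2$.}
In this step and the next, fix a triangular system with $\|S\|_q\le2$. For $t\ge1$ put $h_t=|u_t(x_t)|/\delta_t^{1-d/q}$ and $k(t)=\lfloor\log_2\delta_t\rfloor$. Since $g$ is nonincreasing,
\begin{equation}\label{eq:weights}
\sum_{t\ge1}g(\delta_t)\,|u_t(x_t)|^p\le2^p\sum_{t\ge1}\omega_{k(t)}h_t^p .
\end{equation}
Morrey's inequality states that $|u(y)-u(y')|\le c\,|y-y'|^{1-d/q}\|Du\|_q$ when $q>d$. Since $u_t$ vanishes at distance $\delta_t$ from $x_t$, it gives $h_t\le c\|Du_t\|_q$. If $q\ge2$, then $\sum_t|Du_t|^q\le S^q$, so $\sum_th_t^q\le c$. As $p\ge q$, the right side of \eqref{eq:weights} is at most $c\sup_k\omega_k$.

\smallskip\noindent
\textbf{Step 4: the upper bound for $q<2$.}
Here $d=1$ and $1-1/q=1/q^*$. Let $J_t$ be the open interval between $x_t$ and a nearest earlier input. Then
\begin{equation}\label{eq:local}
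h_t\le\delta_t^{-1/q^*}\int_{J_t}|u_t'|\le\Bigl(\int_{J_t}|u_t'|^q\Bigr)^{1/q}.
\end{equation}
If $i<t$, then $J_t$ contains neither endpoint of $J_i$. So either the two intervals are disjoint, or $J_t\subseteq J_i$ and $\delta_t\le\delta_i/2$. In particular, the intervals that contain a given point have distinct values of $k(t)$.

If $p=q$, then \eqref{eq:local} and a pointwise application of H\"older's inequality give
\[
\sum_t\omega_{k(t)}h_t^q\le\int\sum_t\omega_{k(t)}\mathbf 1_{J_t}|u_t'|^q\le\|\omega\|_{2/(2-q)}\int S^q ,
\]
which is the required bound.

If $p>q$, let $T$ be any set of $n$ rounds. At each point the sum $\sum_{t\in T}\delta_t^{-1/q^*}\mathbf 1_{J_t}$ is at most $c$ times its largest term, because the lengths decrease geometrically. By \eqref{eq:local} and H\"older's inequality,
\[
\sum_{t\in T}h_t\le\int S\sum_{t\in T}\delta_t^{-1/q^*}\mathbf 1_{J_t}\le c\Bigl(\int\sum_{t\in T}\delta_t^{-1}\mathbf 1_{J_t}\Bigr)^{1/q^*}=c\,n^{1/q^*}.
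\]
So the $n$th largest of the $h_t$ is at most $cn^{-1/q}$. Thus $\sum_th_t^p\le c$, and \eqref{eq:weights} is at most $c\sup_k\omega_k$.

\smallskip\noindent
\textbf{Step 5: Scenarios 1 and 2.}
Scenario~2 is the case $g=\mathbf 1_{(0,1]}$. For $q>d$ this gives $\sum_k\omega_k<\infty$, so $\opt'_p\le\opt^*_p<\infty$ when $p\ge q>d$. Step~1 covers all other cases.
\end{proof}

\section{Conclusion}\label{sec:conc}

For smoothness measured in $L^q$ with $1<q<\infty$, the choice of a loss or a notion of locality affects the value of the game, but up to a constant factor it does not affect how the learner should play. One learner serves for all of these choices, and knowing the inputs in advance is worth only a factor $O(q^*)$ in the errors. What remains for a given class and scenario is to estimate the quantity $\Gamma$ of Corollary~\ref{cor:formula}, as we did for $\tG_{q,d}$. Our results hold up to constant factors and do not identify exact minimax strategies.

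Several questions remain. Theorem~\ref{thm:umd} gives a sufficient condition on a norm for competitive learners to exist, and we do not know a condition that is also necessary. Theorem~\ref{thm:endpoints} rules out round-by-round optimality for Lipschitz functions. It leaves open whether, on every metric space, one learner can be optimal on each sequence for all weighted sums $\sum_tw_te_t^p$. We also do not know whether minimum-norm interpolation is competitive for all $L^q$-classes with $q<2$, or for $\tG_{q,d}$ with $q>d\ge2$. Finally, in view of the question on operation caps in \cite{GSW}, it would be useful to know how few arithmetic operations per round a competitive learner needs.

\begin{thebibliography}{99}

\bibitem{AHKKV} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi and G. Velegkas, Optimal learners for realizable regression: PAC learning and online learning, NeurIPS 2023.

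\bibitem{BKM} S. Ben-David, E. Kushilevitz and Y. Mansour, Online learning versus offline learning, Machine Learning 29 (1997), 45--63.

\bibitem{BBDP} P. Binev, A. Bonito, R. DeVore and G. Petrova, Optimal learning, arXiv:2203.15994.

\bibitem{Burk} D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Ast\'erisque 157--158 (1988), 75--94.

\bibitem{DMM} I. Doron-Arad, I. Mehalel and E. Mossel, Online realizable regression and applications for ReLU networks, COLT 2026, arXiv:2602.19172.

\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res. 12 (2011), 2121--2159.

\bibitem{FM} V. Faber and J. Mycielski, Applications of learning theorems, Fund. Inform. 15 (1991), 145--167.

\bibitem{FRS17} D. J. Foster, A. Rakhlin and K. Sridharan, ZigZag: a new approach to adaptive online learning, COLT 2017, arXiv:1704.04010.

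\bibitem{FRS18} D. J. Foster, A. Rakhlin and K. Sridharan, Online learning: sufficient statistics and the Burkholder method, COLT 2018, arXiv:1803.07617.

\bibitem{GSW} J. Geneson, K. Singh and A. Wang, Online learning of smooth functions on $\R$, arXiv:2604.03525.

\bibitem{GZ} J. Geneson and E. Zhou, Online learning of smooth functions, Theoret. Comput. Sci. 979 (2023), arXiv:2301.01434.

\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar and L. Weis, \emph{Analysis in Banach Spaces, Volume I}, Springer, 2016.

\bibitem{KL} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable, Theoret. Comput. Sci. 148 (1995), 141--156.

\bibitem{Long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable, Theoret. Comput. Sci. 241 (2000), 25--35.

\bibitem{RXZ} V. Raman, S. Xie and S. Zhou, Transductive and learning-augmented online regression, arXiv:2510.03917.

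\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.

\bibitem{Xie} W. Xie, Worst-case error bounds for online learning of smooth functions, arXiv:2502.16388.

\end{thebibliography}

\end{document}
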